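# Twin Flipping: A Short Hardness Proof for Individually Fair Label Repair

Claude

*Autonomous unpublished manuscript*

## Abstract

Training data can be made more individually fair by changing labels until similar examples mostly agree. Zhang, Tae, Park, Chu, and Whang formulate this repair as minimizing the number of label flips under a limit on the total disagreement. Their main theorem states that the problem is NP-hard.

We prove this theorem, including the case of binary similarities, by a direct reduction from Clique. Each vertex is replaced by two twins with opposite labels, and nothing else is added. Both directions follow from one observation: *every label disagrees with exactly one of two opposite labels*. The proof also closes a gap in the original argument, which reduces from a problem that is solvable in polynomial time. Finally, we give a short derivation of the accompanying linear programming guarantees.

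## 1 Introduction

A classifier trained on inconsistent labels may give different outcomes to people who are nearly alike, contrary to individual fairness [4]. The iFlipper system of Zhang et al. [14] addresses this before training. It represents the data as a graph whose nodes carry binary labels and whose edges join similar examples. An edge with differently labeled ends is a *violation*, and the task is to bring the violations under a given limit with as few flips as possible.

Why is this task hard? A flip can be useless alone and useful together with another flip. Figure 1 shows this with two pairs of *twins*, $(u_0,u_1)$ and $(v_0,v_1)$, joined by all four edges. While either pair has opposite labels, exactly two edges are violated. The violations can be removed only by spending a flip on both pairs.

```
  u0 ○───○ v0        u0 ●───○ v0        u0 ●───● v0
       ╳                  ╳                  ╳
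  u1 ●───● v1        u1 ●───● v1        u1 ●───● v1

   no flips           flip u0           flip u0, v0
  2 violations       2 violations       0 violations
```

**Figure 1:** Two pairs of twins (○ is label 0, and ● is label 1).

Our contribution is to show that this example is already a complete reduction. Place a pair of twins on each vertex of a graph and a copy of Figure 1 on each edge. An edge can be repaired only if both of its ends are paid for, so $k$ flips can repair $\binom k2$ edges exactly when the graph has a $k$-clique. The only outside result the proof needs is the NP-hardness of Clique.

We proceed in three parts.

- We state the theorem and review the existing arguments (Section 2).
- We prove the theorem by twin flipping (Section 3).
- Independently, we rederive the linear programming (LP) guarantees of iFlipper without the original case analysis (Section 4).

## 2 Problem Definition

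### 2.1 Preliminaries

The input consists of original labels $y'\in\{0,1\}^n$, a nonnegative $n\times n$ similarity matrix $W$, and a limit $m\ge 0$.

**Definition 1. Flips and Total Error.** For $y\in[0,1]^n$, let
$$
F(y)=\sum_{i=1}^n|y_i-y_i'|,\qquad \mathrm{Err}(y)=\sum_{i=1}^n\sum_{j=1}^n W_{ij}\,|y_i-y_j| .
$$

As in [14, Equation 1], the double sum runs over ordered pairs, so a violated edge of weight 1 contributes 2. If each edge is counted only once, halve every error and limit below.

**The Clique Problem.** Given a simple undirected graph $G=(V,E)$ and an integer $k$, Clique asks whether $G$ has $k$ pairwise adjacent vertices. This problem is NP-complete [9]. For $S\subseteq V$, we write $e(S)$ for the number of edges with both ends in $S$.

### 2.2 Label Flipping Optimization Problem

Zhang et al. study the following mixed-integer quadratic program:
$$
\begin{aligned}
\text{(MIQP)}\qquad \min\quad &\sum_{i=1}^n (y_i-y_i')^2\\
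\text{s.t.}\quad &\sum_{i=1}^n\sum_{j=1}^n W_{ij}(y_i-y_j)^2\le m,\\
& y\in\{0,1\}^n .
\end{aligned}\tag{1}
$$
For binary $y$, the objective equals $F(y)$ and the constraint reads $\mathrm{Err}(y)\le m$. A constant labeling is always feasible. We denote the optimal value by $\mathrm{OPT}$.

**Theorem 1** (stated in [14, Theorem 1]). *Solving Equation 1 is NP-hard, even if $W$ is a symmetric 0/1 matrix with zero diagonal and $m$ is an integer.*

We prove Theorem 1 in Section 3. The idea is to make the flipped labels select the vertices of a clique.

### 2.3 Baseline Proofs

We compare with the original argument and with two reductions for neighboring problems.

**Reduction from Cardinality Cuts.** The proof in the arXiv version of [14, Appendix A] has three steps and builds $k+1$ instances. It uses them to decide whether a graph with unit weights has an $s$-$t$ cut with at most $k$ edges. However, one maximum flow computation answers that question [6], so this reduction does not establish NP-hardness. In addition, a variable in those instances may occur zero or two times in the objective, whereas Equation 1 requires exactly one occurrence.

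**Reduction with an Anchor.** Fomin, Golovach, and Korhonen [5, Theorem 13] prove that it is NP-hard to find a small vertex set that contains a terminal and has a small edge boundary. They start from Clique on regular graphs, subdivide every edge, and attach a large clique. They then show that no solution splits the attached clique.

**Reduction with Blocked Vertices.** Garvardt et al. [7, Theorem 1] prove that it is hard to *enlarge* a given cut with at most $k$ flips. They add four vertices per edge, a hub, and sets of pendant vertices. A separate lemma shows that certain vertices never need to be flipped.

The last two reductions must hold part of the graph in place, and must prove that it stays there. Ours builds one instance from an arbitrary graph and has no anchor, edge vertices, or blocking lemma. Its lower bound applies directly to every labeling.

## 3 Twin Flipping

We describe the instance (Section 3.1), prove Theorem 1 (Section 3.2), and record what else the argument gives (Section 3.3).

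### 3.1 From Clique to MIQP

Let $(G,k)$ be an instance of Clique with $G=(V,E)$. We may assume that $k\ge2$ and $|E|\ge\binom k2$, since otherwise the answer is immediate.

- For each $v\in V$, create two *twins* $v_0$ and $v_1$ with original labels 0 and 1, respectively.
- For each $uv\in E$, set $W_{u_av_b}=W_{v_bu_a}=1$ for all $a,b\in\{0,1\}$. We call these four similar pairs the *block* of $uv$. All other entries of $W$ are 0.
- Set $m=4\left(|E|-\binom k2\right)$.

This takes polynomial time, and $W$ and $m$ have the form required in Theorem 1. The total error is the sum of the errors of the blocks.

### 3.2 Proof for Theorem 1

*Proof.* We show that $\mathrm{OPT}\le k$ if and only if $G$ has a $k$-clique. Given a binary labeling, call a vertex of $G$ *touched* if at least one of its twins is flipped. We use one fact:

> $(\ast)$ The block of an edge with an untouched end has error exactly 4.

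Indeed, let $uv\in E$ with $u$ untouched. Each of $v_0$ and $v_1$, whatever its label, disagrees with exactly one of $u_0$ and $u_1$. This gives two violations, each counted twice.

Suppose that $K$ is a $k$-clique, and flip $v_0$ for each $v\in K$. The $\binom k2$ blocks inside $K$ now contain only the label 1 and have error 0. Every other block has error 4 by $(\ast)$. The total error is $m$, so $\mathrm{OPT}\le k$.

Conversely, let $y$ be feasible with at most $k$ flips, and let $S$ be the set of touched vertices. Then $|S|\le k$, and $(\ast)$ gives
$$
4\big(|E|-e(S)\big)\ \le\ \mathrm{Err}(y)\ \le\ m .
$$
Hence $e(S)\ge\binom k2$. A set of at most $k$ vertices that spans this many edges is a $k$-clique. ∎

**Example 1.** Let $G$ be a triangle $abc$ with one more edge $cd$, and let $k=3$. The instance has eight nodes, initial error 16, and limit $m=4$. Flipping $a_0$, $b_0$, and $c_0$ repairs three blocks and leaves error 4 on the block of $cd$. Two flips repair at most one block, so $\mathrm{OPT}=3$.

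### 3.3 Further Consequences

**Corollary 1.1.** *Keep the labels and the matrix of Section 3.1, and set $m=4(|E|-p)$ for an integer $0\le p\le|E|$. Then*
$$
\mathrm{OPT}=\min\{|S| : S\subseteq V,\ e(S)\ge p\}.
$$

*Proof.* By $(\ast)$, flipping $v_0$ for all $v\in S$ uses $|S|$ flips and leaves error $4(|E|-e(S))$. Any labeling with touched set $S$ uses at least as many flips and has at least as much error. ∎

Thus label flipping contains the Smallest $p$-Edge Subgraph problem with the same optimal value. The reduction also preserves $k$. Since Clique is W[1]-hard with parameter $k$ [3], deciding whether $\mathrm{OPT}\le k$ is W[1]-hard with parameter $k$ as well.

## 4 LP Guarantees

The other theoretical results of [14], its Lemmas 2–4, concern rounding an LP relaxation. Theorem 1 does not depend on them. We prove them here under the same numbers.

### 4.1 From MIQP to LP

The LP in [14, Equation 5] replaces each term $|a-b|$ of Definition 1 by a variable $z$ with $|a-b|\le z\le\min(a+b,\,2-a-b)$. For $a,b\in[0,1]$, the choice $z=|a-b|$ is allowed and is never worse than another choice. The LP is therefore equivalent to
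$$
\text{(LP)}\qquad \min\ F(y)\quad\text{s.t.}\quad \mathrm{Err}(y)\le m,\quad y\in[0,1]^n. \tag{2}
$$
Its optimal value is at most $\mathrm{OPT}$. Since $y'$ is binary, $F$ is affine on $[0,1]^n$.

### 4.2 Constructing a Feasible Solution

**Solution Conversion.** Zhang et al. remove fractional values by repeatedly merging clusters, using two sublemmas and a six-case update rule. Sorting the coordinates does this in one step.

**Lemma 2.** *From any $y^*\in[0,1]^n$, one can compute with $O(n^2)$ arithmetic operations a value $\alpha\in(0,1)$ and a vector $\check y\in\{0,\alpha,1\}^n$ such that $F(\check y)=F(y^*)$ and $\mathrm{Err}(\check y)\le\mathrm{Err}(y^*)$. In particular, if $y^*$ is optimal for Equation 2, so is $\check y$.*

*Proof.* Renumber the nodes so that $y^*_1\ge\dots\ge y^*_n$. Then $y^*$ lies in the polytope
$$
P=\{\,y:\ 1\ge y_1\ge\dots\ge y_n\ge0,\ \ F(y)=F(y^*)\,\}.
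$$
The order of the coordinates is fixed on $P$, so $\mathrm{Err}$ is linear there and attains its minimum at a vertex $\check y$. A vertex satisfies $n$ linearly independent constraints with equality. Hence at least $n-1$ of the $n+1$ inequalities are tight. The sequence $1,\check y_1,\dots,\check y_n,0$ thus drops at most twice, and takes at most one value other than 0 and 1. If there is no such value, choose $\alpha$ arbitrarily.

For the running time, let $q^i$ consist of $i$ ones followed by $n-i$ zeros, for $0\le i\le n$. We have shown that some minimizer lies on a segment between two of the $q^i$, and every point of such a segment has the required form. Consecutive $q^i$ differ in one coordinate, so all values $F(q^i)$ and $\mathrm{Err}(q^i)$ can be computed with $O(n^2)$ operations. Both functions are affine on each of the $O(n^2)$ segments. Minimizing $\mathrm{Err}$ on a segment subject to $F=F(y^*)$ therefore takes $O(1)$ operations, and we return the best point found. ∎

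**Adaptive Rounding.** The remaining two arguments are those of [14] in condensed form. Let $\check y\in\{0,\alpha,1\}^n$ be optimal for Equation 2. For $a\in\{0,1\}$, let $M_{a\alpha}$ be the sum of $W_{ij}$ over ordered pairs with $\{\check y_i,\check y_j\}=\{a,\alpha\}$. Let $N_{a\alpha}$ be the number of nodes with $y_i'=a$ and $\check y_i=\alpha$. If $y(t)$ denotes $\check y$ with $\alpha$ replaced by $t\in[0,1]$, then
$$
\mathrm{Err}(y(t))=\mathrm{Err}(\check y)+(t-\alpha)(M_{0\alpha}-M_{1\alpha}), \tag{3}
$$
$$
F(y(t))=F(\check y)+(t-\alpha)(N_{0\alpha}-N_{1\alpha}). \tag{4}
$$
Adaptive rounding returns $\bar y=y(\bar\alpha)$, where $\bar\alpha=1$ if $M_{0\alpha}\le M_{1\alpha}$ and $\bar\alpha=0$ otherwise.

**Lemma 3.** *The labeling $\bar y$ is feasible for Equation 1.*

*Proof.* It is binary, and $t=\bar\alpha$ makes the last term of Equation 3 nonpositive. ∎

### 4.3 Optimality

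**Lemma 4.** *We have $F(\bar y)\le\mathrm{OPT}+C$, where $C=(1-\alpha)(N_{0\alpha}-N_{1\alpha})$ if $\bar\alpha=1$, and $C=\alpha(N_{1\alpha}-N_{0\alpha})$ if $\bar\alpha=0$.*

*Proof.* Put $t=\bar\alpha$ in Equation 4 and use $F(\check y)\le\mathrm{OPT}$. ∎

## 5 Related Work

Individual fairness was introduced by Dwork et al. [4]. The label flipping problem, the statement of Theorem 1, the three-value conversion, and adaptive rounding with its guarantees are all due to Zhang et al. [14]. Our contribution is the proof of Theorem 1, together with a shorter proof of the conversion.

Minimum cut becomes hard under several kinds of size constraint. Hayrapetyan et al. [8] study minimizing one side of a cut of bounded capacity. Chen et al. [1] and Fomin et al. [5] prove hardness for size-constrained cuts with terminals. Şeref, Ahuja, and Orlin [12] study incremental network problems, including minimum cut, in which a given solution may change only by a limited amount. In comparison, Equation 1 has no terminals, and every node can be flipped at unit cost. We do not use any of these results.

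The closest proofs we know are those of [5] and [7] described in Section 2.3. Both use the classical count that $k$ vertices span $\binom k2$ edges only if they form a clique. Garvardt et al. [7] also give each original vertex equally many neighbors on the two sides, so that flipping it alone gains nothing, and they transfer their hardness to local search for minimum bisection. Doubling every vertex is the standard graph blow-up. What we add is the opposite labeling of the twins, which produces this balance with no auxiliary structure. We are not aware of an earlier use of it for this problem.

The proof of Lemma 2 combines two standard ideas. The first is that the Lovász extension of a cut function is linear once the order of the coordinates is fixed [10]. The second, common in budgeted optimization (e.g., [2]), is that the vertices of a hyperplane section of a polytope lie on edges of the polytope. Manns and Severitt [11, Theorem 3] and Yang [13] prove related statements about a single fractional component for total variation problems with one budget constraint.

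## 6 Conclusion and Future Work

We proved that label flipping for individual fairness is NP-hard with binary similarities by replacing each vertex of a Clique instance with two oppositely labeled twins. The same instances give W[1]-hardness in the number of flips and encode Smallest $p$-Edge Subgraph exactly. We also derived the three-value structure behind iFlipper's rounding by counting tight constraints.

Our instances are built from arbitrary graphs. A natural next question is how the complexity changes when the similarities come from nearest neighbors in a feature space of fixed dimension.

## References

[1] W. Chen, N. F. Samatova, M. F. Stallmann, W. Hendrix, and W. Ying. On size-constrained minimum s-t cut problems and size-constrained dense subgraph problems. *Theoretical Computer Science*, 2016.

[2] S. R. Chestnut and R. Zenklusen. Interdicting structured combinatorial optimization problems with {0,1}-objectives. arXiv:1511.02484, 2015.

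[3] R. G. Downey and M. R. Fellows. *Parameterized Complexity*. Springer, 1999.

[4] C. Dwork, M. Hardt, T. Pitassi, O. Reingold, and R. Zemel. Fairness through awareness. In *ITCS*, pages 214–226, 2012.

[5] F. V. Fomin, P. A. Golovach, and J. H. Korhonen. On the parameterized complexity of cutting a few vertices from a graph. In *MFCS*, pages 421–432, 2013. Numbering as in arXiv:1304.6189.

[6] L. R. Ford and D. R. Fulkerson. Maximal flow through a network. *Canadian Journal of Mathematics*, 8:399–404, 1956.

[7] J. Garvardt, N. Grüttemeier, C. Komusiewicz, and N. Morawietz. Parameterized local search for Max c-Cut. arXiv:2409.13380, 2024.

[8] A. Hayrapetyan, D. Kempe, M. Pál, and Z. Svitkina. Unbalanced graph cuts. In *ESA*, pages 191–202, 2005.

[9] R. M. Karp. Reducibility among combinatorial problems. In *Complexity of Computer Computations*, pages 85–103, 1972.

[10] L. Lovász. Submodular functions and convexity. In *Mathematical Programming: The State of the Art*, pages 235–257, 1983.

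[11] P. Manns and M. Severitt. On discrete subproblems in integer optimal control with total variation regularization in two dimensions. arXiv:2403.09213, 2024.

[12] O. Şeref, R. K. Ahuja, and J. B. Orlin. Incremental network optimization: Theory and algorithms. *Operations Research*, 57(3):586–594, 2009.

[13] D. Yang. A specialized simplex algorithm for budget-constrained total variation-regularized problems. arXiv:2507.13493, 2025.

[14] H. Zhang, K. H. Tae, J. Park, X. Chu, and S. E. Whang. iFlipper: Label flipping for individual fairness. arXiv:2209.07047, 2022.
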